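\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\cZ{{\mathcal Z}}
\def\cU{{\mathcal U}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cP{{\mathcal P}}

\begin{document}

\title{A short proof of the $O(1/K)$ non-ergodic convergence rate\\ of the accelerated semi-proximal ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accelerated semi-proximal alternating direction method of multipliers (AsPADMM) of Liu, Chen and Bai combines extrapolation, increasing penalty parameters and variable semi-definite proximal terms. Their main theorem gives explicit $O(1/K)$ bounds on the objective error and the constraint violation at the last iterate. We give a short, self-contained proof of this theorem. The same three-point inequality is applied to both subproblems, and the quadrilateral inequality joins the two results into a descent estimate. The scaled constraint violation is then at most the diameter of a ball that the multipliers cannot leave. The proof needs no summation over past iterates and no auxiliary lemma on sequences, and its constants are no larger than the original ones.
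\end{abstract}

\section{Introduction}

This paper concerns the linearly constrained convex program with two blocks of variables
\begin{equation}\label{problem}
\min_{x\in\cX,\,y\in\cY}\{f(x)+g(y)\mid Ax+By=c\}.
\end{equation}
Here $\cX$, $\cY$ and $\cZ$ are Euclidean spaces, the functions $f:\cX\to(-\infty,\infty]$ and $g:\cY\to(-\infty,\infty]$ are closed, proper and convex, the maps $A:\cX\to\cZ$ and $B:\cY\to\cZ$ are linear, and $c\in\cZ$. The alternating direction method of multipliers (ADMM) \cite{GaM,GlM} solves \eqref{problem} by minimizing the augmented Lagrangian over one block at a time and then correcting the multiplier. Its semi-proximal version \cite[Appendix B]{FPST} adds positive semi-definite proximal terms, which can be chosen to make the subproblems solvable.

At the last iterate, the classical ADMM converges in general at a rate no better than about $1/\sqrt K$ \cite{DY}. Li and Lin \cite{LL} reached the non-ergodic rate $O(1/K)$, for both the objective value and feasibility, by extrapolating the primal variables and increasing the penalty parameter. Liu, Chen and Bai \cite{LCB} added variable semi-definite proximal terms to this scheme and called the result AsPADMM. Their main theorem \cite[Theorem 2]{LCB} states that the rate $O(1/K)$ is preserved, and their multi-block results rest on it.

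The only earlier proof of this theorem that we know is the one in \cite{LCB}, which follows \cite{LL}. It introduces three auxiliary sequences, merges the optimality conditions of the two blocks, and rearranges the resulting inner products into a telescoping inequality through a long chain of estimates. This bounds a weighted sum of all past constraint residuals. A separate lemma on vector sequences \cite[Lemma 2]{LL} is then imported to isolate the last residual.

Other analyses with the rate $O(1/K)$ treat different iterations. Tran-Dinh and Zhu \cite{TZ} linearize the second subproblem and change the multiplier update. In the framework of Sabach and Teboulle \cite{ST}, the output is a convex combination of subproblem solutions. Both papers obtain feasibility from a bound on the Lagrangian gap that holds for every multiplier. This device does not apply directly to AsPADMM, whose analysis discards a multiple of the gap at each step and therefore needs the gap to be nonnegative. Further accelerated variants come from differential equations \cite{LZ}, prediction-correction schemes \cite{ZXL} and Halpern's iteration \cite{SYZZ}.

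In this paper we prove \cite[Theorem 2]{LCB} in full by a short geometric argument, based on two observations. First, if the constraint space is scaled by the current penalty parameter, the two subproblems can be estimated separately by one lemma. The squared distances that bound them are the diagonals of a quadrilateral, so the quadrilateral inequality accounts for all interaction between the blocks. Second, each multiplier is a convex combination of the preceding multiplier and a vector that the descent estimate confines to a fixed ball. This gives feasibility at once.

Several ingredients come from earlier work. The quantity that we show to decrease is the one used in \cite{LL,LCB}. Comparing an iterate with both its predecessor and a solution, with weights $t-1$ and $1$, is the standard step in the analysis of Nesterov's acceleration \cite{BT}. Combining a three-point with a four-point inequality is the approach of Csisz\'ar and Tusn\'ady \cite{CT} to alternating minimization, and Chambolle and Pock \cite{CP} showed that alternating minimization with a fixed quadratic coupling can be accelerated. Finally, bounding a residual by the distance between two bounded multipliers is familiar from the augmented Lagrangian method, where the dual step length equals the penalty parameter; see, for example, \cite[Theorem 3.1]{ZSPY}. The convex combination is what makes this possible for AsPADMM, whose dual step length stays fixed while the penalty parameter grows.

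Section \ref{sec:prelim} fixes notation and proves the two inequalities that we need. Section \ref{sec:rate} recalls the algorithm and proves its convergence rate. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

For a self-adjoint operator $\cP\succeq0$ we write $\|u\|_{\cP}^2:=\langle u,\cP u\rangle$. We use the convention $0\cdot\infty=0$, so that the starting point need not lie in the domain of the objective. A self-adjoint operator $\Sigma\succeq 0$ is called a \emph{modulus} of a convex function $h$ if
\begin{equation}\label{modulus}
h(w)\ge h(u)+\langle \xi,w-u\rangle+\tfrac12\|w-u\|_{\Sigma}^2
\qquad\text{for all $u$, $w$ and all $\xi\in\partial h(u)$.}
\end{equation}
As in \cite{LCB}, we fix moduli $\Sigma_f$ of $f$ and $\Sigma_g$ of $g$, which may be zero. A triple $(x^*,y^*,z^*)$ is a Karush--Kuhn--Tucker (KKT) point of \eqref{problem} if
\begin{equation}\label{kkt}
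Ax^*+By^*=c,\qquad A^*z^*\in\partial f(x^*),\qquad B^*z^*\in\partial g(y^*).
\end{equation}

Euler's quadrilateral inequality compares the diagonals of a quadrilateral with its sides: for all $a_1,a_2,a_3,a_4\in\cZ$,
\begin{equation}\label{quad}
\|a_1-a_3\|^2+\|a_2-a_4\|^2\le\|a_1-a_2\|^2+\|a_2-a_3\|^2+\|a_3-a_4\|^2+\|a_4-a_1\|^2 .
\end{equation}
Indeed, the right side exceeds the left by $\|a_1-a_2+a_3-a_4\|^2$.

The other tool is a three-point inequality for a single subproblem. Its three points are $s$, $(t-1)Mu$ and $tMu^+$.

\begin{lemma}\label{lem}
Let $h$ be a closed proper convex function on a Euclidean space $\cU$, with modulus $\Sigma$ and $h(0)=0$. Let $M:\cU\to\cZ$ be linear, $\cP\succeq0$, $t\ge1$, $s\in\cZ$ and $u\in\cU$. If
\[
u^+\in\operatorname*{arg\,min}_{w}\Big\{h(w)+\tfrac1{2t}\|s-tMw\|^2+\tfrac12\|w-u\|_{\cP}^2\Big\},
\]
then
\begin{multline*}
2t\,h(u^+)+\|u^+\|_{\cP+\Sigma}^2+\|s-tMu^+\|^2+\|tMu^+-(t-1)Mu\|^2\\
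\le 2(t-1)h(u)+\|u\|_{\cP}^2+\|s-(t-1)Mu\|^2 .
\end{multline*}
\end{lemma}

\begin{proof}
Put $d:=s-tMu^+$. By optimality, $M^*d+\cP(u-u^+)\in\partial h(u^+)$. Apply \eqref{modulus} to this subgradient, first with $w=u$, dropping the nonnegative quadratic terms, and then with $w=0$, using $2\langle\cP(u-u^+),u^+\rangle\le\|u\|_{\cP}^2-\|u^+\|_{\cP}^2$. This gives
\begin{align*}
h(u^+)&\le h(u)+\langle d,Mu^+-Mu\rangle,\\
2h(u^+)+\|u^+\|_{\cP+\Sigma}^2&\le\|u\|_{\cP}^2+2\langle d,Mu^+\rangle .
\end{align*}
Add $2(t-1)$ times the first line to the second. With $e:=tMu^+-(t-1)Mu$, the inner products sum to $2\langle d,e\rangle=\|d+e\|^2-\|d\|^2-\|e\|^2$, which gives the claim.
\end{proof}

\section{Convergence rate of the accelerated semi-proximal ADMM}\label{sec:rate}

Algorithm \ref{alg} is \cite[Algorithm 4]{LCB}. We write $t_k$ for the parameter $1/\theta^k$ of that paper, and omit from each subproblem the terms that do not depend on its variable.

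\begin{algorithm}[ht]
\caption{AsPADMM with variable proximal terms \cite{LCB}}\label{alg}
\KwIn{$x^0\in\cX$, $y^{-1}=y^0\in\cY$, $z^0\in\cZ$, $\lambda>0$, $\tau\in(0,1)$, and self-adjoint operators $\cS^k\succeq0$ on $\cX$ and $\cT^k\succeq0$ on $\cY$. Set $t_k:=1+k(1-\tau)$ for $k\ge-1$.}
\For{$k=0,1,\ldots$}{
1. $v^k:=y^k+\frac{t_{k-1}-1}{t_k}(y^k-y^{k-1})$;\\
2. $x^{k+1}\in\operatorname*{arg\,min}_x\big\{f(x)-\langle z^k,Ax\rangle+\frac{\lambda t_k}{2}\|Ax+Bv^k-c\|^2+\frac12\|x-x^k\|_{\cS^k}^2\big\}$;\\
3. $y^{k+1}\in\operatorname*{arg\,min}_y\big\{g(y)-\langle z^k,By\rangle+\frac{\lambda t_k}{2}\|Ax^{k+1}+By-c\|^2+\frac12\|y-y^k\|_{\cT^k}^2\big\}$;\\
4. $z^{k+1}:=z^k-\tau\lambda(Ax^{k+1}+By^{k+1}-c)$.
}
\end{algorithm}

Given a KKT point $(x^*,y^*,z^*)$, the constants of \cite{LCB} are
\begin{align*}
C_3&:=\tfrac2\lambda\|z^0-z^*\|+\|B(y^0-y^*)\|+\tfrac1{\sqrt\lambda}\big(\|x^0-x^*\|_{\cS^0}+\|y^0-y^*\|_{\cT^0}\big),\\
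C_4&:=\tfrac1{2\lambda}\|z^0-z^*\|^2+\tfrac\lambda2\|B(y^0-y^*)\|^2+\tfrac12\big(\|x^0-x^*\|_{\cS^0}^2+\|y^0-y^*\|_{\cT^0}^2\big).
\end{align*}
Put $R:=\sqrt{2C_4/\lambda}$. Since the square root is subadditive, $R\le C_3$. The following statement is \cite[Theorem 2]{LCB} with $R$ in place of $C_3$, and so implies it.

\begin{theorem}\label{thm}
Let $(x^*,y^*,z^*)$ be a KKT point of \eqref{problem}, and suppose that
\begin{equation}\label{growth}
\cS^{k+1}\preceq\cS^k+\Sigma_f\quad\text{and}\quad\cT^{k+1}\preceq\cT^k+\Sigma_g\qquad\text{for all }k\ge0.
\end{equation}
Then every sequence generated by Algorithm \ref{alg} satisfies, for all $K\ge0$,
\begin{gather}
-\frac{2R\|z^*\|}{1+K(1-\tau)}\le f(x^{K+1})+g(y^{K+1})-f(x^*)-g(y^*)\le\frac{2R\|z^*\|+C_4}{1+K(1-\tau)},\label{obj}\\[1mm]
\|Ax^{K+1}+By^{K+1}-c\|\le\frac{2R}{1+K(1-\tau)}.\label{feas}
\end{gather}
\end{theorem}

\begin{proof}
\emph{Normalization.} Take $x-x^*$, $y-y^*$ and $(z-z^*)/\lambda$ as new variables, divide $\cS^k$, $\cT^k$, $\Sigma_f$ and $\Sigma_g$ by $\lambda$, and replace $f$ and $g$ by
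\[
x\mapsto\tfrac1\lambda\big(f(x^*+x)-f(x^*)-\langle z^*,Ax\rangle\big),\qquad
y\mapsto\tfrac1\lambda\big(g(y^*+y)-g(y^*)-\langle z^*,By\rangle\big).
\]
Up to an additive constant, this divides the objective of each subproblem by $\lambda$. The new iterates therefore follow Algorithm \ref{alg} with $\lambda=1$ and $c=0$. Conditions \eqref{modulus} and \eqref{growth} still hold, and by \eqref{kkt} and the definition of $R$ we now have
\[
f,g\ge0,\qquad f(0)=g(0)=0,\qquad R^2=\|z^0\|^2+\|By^0\|^2+\|x^0\|_{\cS^0}^2+\|y^0\|_{\cT^0}^2 .
\]
Write $F_k:=f(x^k)+g(y^k)\ge0$ and $r^k:=Ax^k+By^k$. In the original problem, the constraint residual is $r^k$, the objective error is $\lambda F_k+\langle z^*,r^k\rangle$, and $C_4=\lambda R^2/2$. By the Cauchy--Schwarz inequality, it suffices to prove that
\begin{equation}\label{goal}
2t_kF_{k+1}\le R^2\qquad\text{and}\qquad t_k\|r^{k+1}\|\le2R\qquad\text{for all }k\ge0.
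\end{equation}

\emph{Descent.} Fix $k\ge0$, write $t:=t_k\ge 1$, and consider the following points of $\cZ$:
\begin{gather*}
X:=(t-1)Ax^k,\qquad X^+:=tAx^{k+1},\\
Y:=z^k-(t-1)By^k,\qquad Y^+:=z^k-tBy^{k+1},\qquad V:=z^k-tBv^k.
\end{gather*}
After completing the square, steps 2 and 3 of the algorithm have the form in Lemma \ref{lem}, with $s=V$ and $s=z^k-X^+$ respectively. The lemma and \eqref{growth} give the first two inequalities below. The third is \eqref{quad} for the quadrilateral $X,X^+,V,Y$.
\begin{align*}
&2tf(x^{k+1})+\|x^{k+1}\|_{\cS^{k+1}}^2+\|V-X^+\|^2+\|X^+-X\|^2\\
&\hspace{5cm}\le2(t-1)f(x^k)+\|x^k\|_{\cS^k}^2+\|V-X\|^2,\\[1mm]
&2tg(y^{k+1})+\|y^{k+1}\|_{\cT^{k+1}}^2+\|Y^+-X^+\|^2+\|Y-Y^+\|^2\\
&\hspace{5cm}\le2(t-1)g(y^k)+\|y^k\|_{\cT^k}^2+\|Y-X^+\|^2,\\[1mm]
&\|V-X\|^2+\|Y-X^+\|^2\le\|X^+-X\|^2+\|V-X^+\|^2+\|Y-V\|^2+\|Y-X\|^2 .
\end{align*}
When we add the three inequalities, only two distances survive on each side. On the right they are the lengths of
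\[
p^k:=Y-X=z^k-(t_k-1)r^k,\qquad q^k:=Y-V=By^k+t_kB(v^k-y^k).
\]
On the left they are the lengths of the same vectors one iteration later. Indeed, $t_{k+1}-1=t_k-\tau$, so steps 4 and 1 of the algorithm give
\[
p^{k+1}=z^k-t_kr^{k+1}=Y^+-X^+,\qquad
q^{k+1}=By^{k+1}+(t_k-1)B(y^{k+1}-y^k)=Y-Y^+ .
\]
With $D_k:=\|p^k\|^2+\|q^k\|^2+\|x^k\|_{\cS^k}^2+\|y^k\|_{\cT^k}^2$, the sum thus reads
\[
2t_kF_{k+1}+D_{k+1}\le2(t_k-1)F_k+D_k .
\]
For $k=0$ the right side is $D_0=R^2$, because $t_0=1$ and $v^0=y^0$. For $k\ge1$ it is at most $2t_{k-1}F_k+D_k$. By induction,
\[
2t_kF_{k+1}+D_{k+1}\le R^2\qquad\text{for all }k\ge0.
\]
This proves the first bound in \eqref{goal}, and shows that $\|p^{k+1}\|\le R$.

\emph{Feasibility.} Since $0<\tau\le t_k$, the multiplier $z^{k+1}=z^k-\tau r^{k+1}$ lies on the segment from $z^k$ to $p^{k+1}=z^k-t_kr^{k+1}$. The ball $\{z:\|z\|\le R\}$ is convex and contains $z^0$ and every $p^{k+1}$, so by induction it contains every $z^k$. Hence
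\[
t_k\|r^{k+1}\|=\|z^k-p^{k+1}\|\le2R,
\]
which is the second bound in \eqref{goal}.
\end{proof}

\begin{remark}
The theorem in \cite{LCB} also assumes $\Sigma_f+A^*A+\cS^k\succ0$ and $\Sigma_g+B^*B+\cT^k\succ0$. These conditions serve to make the subproblems uniquely solvable. The proof above does not use them, and applies to any choice of minimizers.
\end{remark}

\begin{remark}
In the original variables, the last step also gives $\|z^k-z^*\|\le\lambda R$ for all $k$. In the notation of \cite{LCB}, the two sides $p^k$ and $q^k$ of the quadrilateral are $(\hat z^k-z^*)/\lambda$ and $B(\hat y^k-y^*)$. The proof shows why the multiplier step and the extrapolation step have their particular form: they make the two distances left at the end of one iteration equal to the two with which the next begins.
\end{remark}

For fixed proximal terms we recover \cite[Corollary 1]{LCB}.

\begin{corollary}
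Let $(x^*,y^*,z^*)$ be a KKT point of \eqref{problem}. If $\cS^k$ and $\cT^k$ do not depend on $k$, then every sequence generated by Algorithm \ref{alg} satisfies \eqref{obj} and \eqref{feas} for all $K\ge0$.
\end{corollary}

\begin{proof}
Condition \eqref{growth} holds because $\Sigma_f\succeq0$ and $\Sigma_g\succeq0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the $O(1/K)$ non-ergodic convergence rate of AsPADMM from a three-point inequality for one subproblem, the quadrilateral inequality and the convexity of a ball. The argument covers every $\tau\in(0,1)$ and all the variable proximal terms allowed in \cite[Theorem 2]{LCB}, with the constant $C_3$ replaced by $\sqrt{2C_4/\lambda}\le C_3$.

\begin{thebibliography}{99}

\bibitem{BT} A.~Beck and M.~Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183--202.

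\bibitem{CP} A.~Chambolle and T.~Pock, A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions, SMAI J. Comput. Math. 1 (2015), 29--54.

\bibitem{CT} I.~Csisz\'ar and G.~Tusn\'ady, Information geometry and alternating minimization procedures, Statist. Decisions, Suppl. 1 (1984), 205--237.

\bibitem{DY} D.~Davis and W.~Yin, Convergence rate analysis of several splitting schemes, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, 115--163.

\bibitem{FPST} M.~Fazel, T.~K.~Pong, D.~Sun and P.~Tseng, Hankel matrix rank minimization with applications to system identification and realization, SIAM J. Matrix Anal. Appl. 34 (2013), 946--977.

\bibitem{GaM} D.~Gabay and B.~Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, Comput. Math. Appl. 2 (1976), 17--40.

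\bibitem{GlM} R.~Glowinski and A.~Marroco, Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires, RAIRO Anal. Num\'er. 9 (1975), 41--76.

\bibitem{LL} H.~Li and Z.~Lin, Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis, J. Sci. Comput. 79 (2019), 671--699; arXiv:1608.06366.

\bibitem{LCB} P.~Liu, L.~Chen and M.~Bai, An accelerated semi-proximal ADMM with applications to multi-block sparse optimization problems, arXiv:2505.20991 (2025).

\bibitem{LZ} H.~Luo and Z.~Zhang, A unified differential equation solver approach for separable convex optimization: splitting, acceleration and nonergodic rate, arXiv:2109.13467 (2021).

\bibitem{ST} S.~Sabach and M.~Teboulle, Faster Lagrangian-based methods in convex optimization, SIAM J. Optim. 32 (2022), 204--227; arXiv:2010.14314.

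\bibitem{SYZZ} D.~Sun, Y.~Yuan, G.~Zhang and X.~Zhao, Accelerating preconditioned ADMM via degenerate proximal point mappings, arXiv:2403.18618 (2024).

\bibitem{TZ} Q.~Tran-Dinh and Y.~Zhu, Augmented Lagrangian-based decomposition methods with non-ergodic optimal rates, arXiv:1806.05280 (2018).

\bibitem{ZSPY} B.~Zhang, H.~Song, X.~Pang and Y.~Yang, A Lagrangian framework with faster ergodic and nonergodic convergence rates for convex optimization, arXiv:2612.04964 (2026).

\bibitem{ZXL} T.~Zhang, Y.~Xia and S.~Li, Lagrangian-based methods in convex optimization: prediction-correction frameworks with non-ergodic convergence rates, arXiv:2304.02459 (2023).

\end{thebibliography}

\end{document}
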